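\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,tcolorbox}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\overline{\mathbb{E}}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{Instance optimality of gaussian hyperplanes\\ among oblivious embeddings of high-dimensional spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can a data-independent map into the discrete cube preserve the geometry of a given set $T\subset S^{d-1}$ much better than gaussian hyperplanes do? We consider arbitrary random maps $f:S^{n-1}\to\{-1,1\}^m$ with the following property: for each isometric copy of $T$ and each query point, with probability at least $1-\eta$, the normalized Hamming distances from the query to the copy match the spherical distances up to an additive error $\delta$. Assuming that $\eta\le\delta$ and $n\ge C\delta^{-4}(d+\log(1/\eta))$, we prove that if such a map exists, then $m$ gaussian hyperplanes have the same property with error $C\delta$, where $C$ is an absolute constant. The set $T$ is arbitrary and no logarithmic factor is lost. The proof is a lower bound of majorizing measure type that holds for every such map.
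\end{abstract}

\section{Introduction}

We study how many bits are needed to represent spherical distances by Hamming distances. For unit vectors $x,y$ let
$$
d_S(x,y)=\frac1\pi\arccos\inr{x,y},
$$
and let $d_H$ be the Hamming distance on $\{-1,1\}^m$. The classical construction uses an $m\times n$ standard gaussian matrix $A$ and sends $x\in S^{n-1}$ to $\sign(Ax)$. Then $\frac1m d_H(\sign(Ax),\sign(Ay))$ is the proportion of $m$ random hyperplanes that pass between $x$ and $y$, and its mean is $d_S(x,y)$.

This map is chosen without seeing the data, and it can be applied to a point that arrives later, such as a query in a nearest neighbour search. The following definition keeps these two features and nothing else.

\begin{Definition}\label{def:obl}
Let $T\subset S^{d-1}$ be nonempty and let $n\ge d$. A jointly measurable random map $f:S^{n-1}\to\{-1,1\}^m$ is an \emph{oblivious $(\delta,\eta)$-embedding of $T$} if for every linear isometry $U:\R^d\to\R^n$ and every $q\in S^{n-1}$, with probability at least $1-\eta$,
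$$
\sup_{t\in T}\Big|\frac1m d_H(f(Ut),f(q))-d_S(Ut,q)\Big|\le\delta .
$$
\end{Definition}

The law of $f$ may depend on $T$, $\delta$ and $\eta$; only the position of the set is unknown. The bits of $f$ need not come from hyperplanes and may depend on each other in any way.

Let $\ell_*(T)=\E\sup_{t\in T}|\inr{W,t}|$, where $W$ is a standard gaussian vector, and let $\mathcal N(T,\theta)$ be the Euclidean covering number. Plan and Vershynin \cite{PV} showed that $C\delta^{-6}\ell_*^2(T)$ gaussian hyperplanes preserve all distances in $T$ up to $\delta$ with high probability. Oymak and Recht \cite{OR} improved this to
\begin{equation}\label{eq:OR}
C\Big(\frac{\log\mathcal N(T,\theta)}{\delta^2}+\frac{\ell_*^2((T-T)\cap\theta B_2^d)}{\delta^3}\Big),\qquad \theta=\frac{c\delta}{\sqrt{\log(e/\delta)}}.
\end{equation}

Dirksen, Mendelson and Stollenwerk \cite{DMS} obtained an estimate of the same form for shifted hyperplanes, together with two lower bounds of different kinds. The first, \cite[Theorem 1.9]{DMS}, applies to \emph{any embedding} but concerns a worst-case finite set; see also \cite{AK,YCP}. The second, \cite[Theorem 1.10]{DMS}, applies to \emph{any symmetric convex body} but only to the gaussian embedding. It shows that the factor $\delta^{-3}$ really occurs. Dirksen and Strachan \cite{DSt} carried that conclusion over to the sphere, and Chen, Mazumdar and Yuan \cite{CMY} proved related bounds for subgaussian hyperplanes and approximately sparse vectors. Closest to our setting is \cite[Theorem 4.7]{DS}, a set-dependent lower bound for a restricted class of embeddings with convex cells, in which the local width appears with the factor $\delta^{-2}$.

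These results leave open what happens when both the set and the embedding are arbitrary. In particular, gaussian hyperplanes might be wasteful on many sets. Our main result is that they are wasteful on none.

\begin{Theorem}\label{thm:main}
For a suitable absolute constant $C$, let $T\subset S^{d-1}$, $0<\eta\le\delta<1$ and
\begin{equation}\label{eq:n}
n\ge C\delta^{-4}\big(d+\log(1/\eta)\big).
\end{equation}
If $T$ has an oblivious $(\delta,\eta)$-embedding $f:S^{n-1}\to\{-1,1\}^m$, then the gaussian map $x\mapsto\sign(Ax)$, with the same $m$, is an oblivious $(C\delta,\eta)$-embedding of $T$.
\end{Theorem}

\begin{tcolorbox}
In high ambient dimension and at confidence at least $1-\delta$, no oblivious embedding of any set improves on the error of gaussian hyperplanes by more than an absolute constant factor.
\end{tcolorbox}

The proof also identifies the optimal number of bits. Recall Talagrand's functionals $\gamma_\alpha(S,\varrho)=\inf\sup_{t\in S}\sum_{j\ge0}2^{j/\alpha}\varrho(t,S_j)$, where the infimum is over subsets $S_j\subset S$ with $|S_0|=1$ and $|S_j|\le2^{2^j}$. Set
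\begin{equation}\label{eq:C}
\CC(T,\eps)=\sup_{S}\gamma_2\big(S,\|\cdot\|_2^{1/2}\big)+\frac1{\sqrt\eps}\sup_{t\in T}\ell_*\big((T-t)\cap\eps B_2^d\big),
\end{equation}
where $S$ ranges over the $\eps$-separated subsets of $T$. The role of the square-root metric for gaussian hyperplanes was pointed out by Bilyk and Lacey \cite{BL}; see also \cite{BM}.

\begin{Theorem}\label{thm:lower}
For suitable absolute constants $c$ and $C$, let $0<\eta\le\delta\le c$ and assume \eqref{eq:n}. If $f:S^{n-1}\to\{-1,1\}^m$ is an oblivious $(\delta,\eta)$-embedding of $T\subset S^{d-1}$, then for every $\eps\ge C\delta$,
$$
\CC^2(T,\eps)+\log(2/\eta)\le C\delta^2m .
$$
\end{Theorem}

\begin{Theorem}\label{thm:upper}
Let $T\subset S^{n-1}$, $q\in S^{n-1}$, $\eps>0$ and $0<\eta<1$. If
$$
m\ge\eps^{-2}\big(\CC^2(T,\eps)+\log(2/\eta)\big),
$$
then with probability at least $1-\eta$, for an absolute constant $C$,
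$$
\sup_{x,y\in T\cup\{q\}}\Big|\frac1m d_H(\sign(Ax),\sign(Ay))-d_S(x,y)\Big|\le C\eps .
$$
\end{Theorem}

Theorem \ref{thm:main} is trivial for $\delta>c$. For $\delta\le c$ it follows by applying these two theorems with $\eps=C\delta$. Under the assumptions of Theorem \ref{thm:lower}, the least possible dimension $m^*$ therefore satisfies
$$
c\,\frac{\CC^2(T,C\delta)+\log(2/\eta)}{\delta^2}\le m^*\le C\,\frac{\CC^2(T,c\delta)+\log(2/\eta)}{\delta^2}.
$$
In particular, the squared local width divided by $\delta^3$ is a cost that every oblivious embedding pays on every set.

\begin{Remark}
The query point cannot be omitted. Suppose that $T$ consists of two orthogonal vectors. Split the sphere into small cells and assign to each cell an independent random row of a Hadamard matrix of order $m\ge1/\eta$. With probability at least $1-\eta$, this preserves the distance within a given copy of $T$ exactly. Some lower bound on $n$ is also needed, since $C/\delta$ equally spaced lines embed the whole circle. We do not claim that \eqref{eq:n} or the restriction $\eta\le\delta$ is optimal, and we do not treat the Euclidean version with shifts from \cite{DMS}.
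\end{Remark}

Theorem \ref{thm:upper} follows from standard tools; the new part is Theorem \ref{thm:lower}. Its idea is as follows. Reveal a random point one scale at a time. When the point is known up to distance $\sigma$, only about $\sigma m$ of its bits are undecided. Biasing these bits towards the bits of the query, so as to change the estimated distance by $s$, costs relative entropy of order $s^2m/\sigma$. A randomly placed cluster of entropy $k$ at scale $\sigma$ can pay this cost when $s\sim\sqrt{\sigma k/m}$.

To reach $\gamma_2$, these errors must be added over all scales, at one point of $T$ and for one query. The difficulty is that each of them may be far smaller than $\delta$, and Definition \ref{def:obl} says nothing at that resolution. We show that after a modification of average size $O(\delta)$, the bits of $f$ are nearly extremal for the gaussian isoperimetric inequality. The isoperimetric deficit then controls the losses at all scales together.

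Section \ref{sec:upper} contains the proof of Theorem \ref{thm:upper}. In Section \ref{sec:generic} we prove a lower estimate for sets that contain a suitable tree. Its main ingredient, a coupling, is constructed in Section \ref{sec:coupling}, and the trees are found in Section \ref{sec:trees}. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, $B(t,r)$ is a closed Euclidean ball, and $w(T)=\E\sup_{t\in T}\inr{W,t}$. We use gaussian concentration and the Sudakov and Sudakov--Fernique inequalities freely; see \cite{LT}.

\section{The gaussian case}\label{sec:upper}

\noindent{\bf Proof of Theorem \ref{thm:upper}.} We may assume that $\eps\le1/2$. Let $f(x)=\sign(Ax)$ and let $S$ be a maximal $\eps$-separated subset of $T$. By the definition of $\gamma_2$, $\eps\log|S|\le C\,\CC^2(T,\eps)$, and so $\log|S|\le C\eps m$.

For $x,y\in S\cup\{q\}$ put $X_{x,y}=\frac1md_H(f(x),f(y))-d_S(x,y)$. By Bernstein's inequality, $|X_{x,y}-X_{x',y'}|\le C(\sqrt u\,\varrho_2+u\varrho_1)$ with probability at least $1-2e^{-u}$, where
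$$
\varrho_2=m^{-1/2}\big(\|x-x'\|_2^{1/2}+\|y-y'\|_2^{1/2}\big),\qquad \varrho_1=m^{-1}\mathbf 1_{\{(x,y)\ne(x',y')\}} .
$$
For such a process and $u\ge1$, \cite[Theorem 3.5]{Dir} bounds the oscillation by $C(\gamma_2(\varrho_2)+\gamma_1(\varrho_1)+\sqrt u\operatorname{diam}\varrho_2+u\operatorname{diam}\varrho_1)$ with probability at least $1-e^{-u}$. Since $X_{q,q}=0$, the choice $u=\log(2e/\eta)$ shows that with probability at least $1-\eta/2$,
$$
\sup_{x,y\in S\cup\{q\}}|X_{x,y}|\le C\Big(\frac{\CC(T,\eps)+\sqrt u}{\sqrt m}+\frac{\log|S|+u}{m}\Big)\le C\eps .
$$

It remains to pass from $S$ to $T$. Fix $s\in S$, and for $t\in T\cap B(s,\eps)$ let $t^\perp$ be the component of $t$ orthogonal to $s$. Let $D$ be the diagonal matrix with entries $1/\max\{|(As)_i|,\eps\}$. If $f_i(t)\ne f_i(s)$ then $|(At^\perp)_i|\ge|(As)_i|/2$. Hence
$$
d_H(f(t),f(s))\le\eps^2\|D\|_{HS}^2+4\|DAt^\perp\|_2^2 .
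$$
The first term is a sum of $m$ independent $[0,1]$-valued variables with means at most $2\eps$. It is therefore at most $C(\eps m+u)$ with probability at least $1-e^{-u}$. The matrix $D$ is independent of the vectors $At^\perp$, and $\|D\|\le1/\eps$. By Chevet's inequality \cite[Chapter 3]{LT} and concentration, with probability at least $1-e^{-u}$,
$$
\sup_t\|DAt^\perp\|_2\le\eps^{-1}\ell_*\big((T-s)\cap\eps B_2^n\big)+\eps\|D\|_{HS}+\sqrt{2u}.
$$
The first term on the right is at most $\sqrt{\eps m}$. Take $u=\log(4|S|/\eta)\le C\eps m$ and apply the union bound over $S$. With probability at least $1-\eta/2$, every $t\in T$ has some $s\in S$ with $\|t-s\|_2\le\eps$ and $d_H(f(t),f(s))\le C\eps m$. The triangle inequality completes the proof. \qed

\section{A generic lower estimate}\label{sec:generic}

From now on $f$ is as in Theorem \ref{thm:lower} and $\delta$ is smaller than a suitable absolute constant. Both terms in \eqref{eq:C} are determined by finite subsets of $T$, so we assume that $T$ is finite.

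Write $[u,v]=\frac1m\inr{u,v}$ for $u,v\in\R^m$. Every $x\in S^{n-1}$ lies in some copy of $T$. Thus, for fixed $x,q\in S^{n-1}$, with probability at least $1-\eta$,
\begin{equation}\label{eq:pair}
\Big|[f(x),f(q)]-\frac2\pi\arcsin\inr{x,q}\Big|\le2\delta .
\end{equation}

We start with two observations. The first is a familiar consequence of strong data processing; compare \cite{HLPS}.

\begin{Lemma}\label{lem:conf}
We have $\log(1/\delta)\le\log(2/\eta)\le C\delta^2m$.
\end{Lemma}

\begin{proof}
Extend $f$ to be constant on rays. Under $\PP_\rho$, let $X,Q$ be standard gaussian vectors in $\R^n$ with correlation $\rho$, independent of $f$. By \eqref{eq:n}, the cosine of their angle is within $\delta$ of $\rho$ with probability at least $1-\eta$. Let $\rho=20\delta$ and $\mathcal E=\{[f(X),f(Q)]>5\delta\}$. By \eqref{eq:pair}, $\PP_0(\mathcal E)\le2\eta$ and $\PP_\rho(\mathcal E)\ge1/2$.

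The Ornstein--Uhlenbeck kernel with correlation $\rho$ contracts relative entropy with respect to the gaussian measure by the factor $\rho^2$. Apply this, for fixed $f$, to the law of $Q$ given $f(Q)$. It follows that the mutual information of $X$ and $f(Q)$ given $f$ is at most $\rho^2m\log2$. That quantity is the relative entropy of the laws of $(f,X,f(Q))$ under $\PP_\rho$ and $\PP_0$, so it is at least $\frac12\log(1/2\eta)-\log2$.
\end{proof}

The second observation moves the problem to Gauss space. Let $N=\lfloor n/2\rfloor$ and let $\Gamma$ be the standard gaussian measure on $\R^N$. Let $X,W,Q$ have law $\Gamma$ and let $G$ be an $N\times d$ standard gaussian matrix, all independent of each other and of $f$. Set $X_\theta=X\cos\theta+W\sin\theta$.

\begin{Lemma}\label{lem:h}
There is a random map $h:\R^N\to[-1,1]^m$, determined by $f$, for which
\begin{align}
\E\big|[h(X),h(X_\theta)]-(1-2\theta/\pi)\big|&\le C\delta\qquad(0\le\theta\le\pi/2),\label{eq:h1}\\
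\E\sup_{t\in T}\big|[h(Gt),h(Q)]\big|&\le C\delta.\label{eq:h2}
\end{align}
\end{Lemma}

\begin{proof}
Let $\alpha=(1-\delta^2)/\sqrt N$ and let $\Theta$ be uniform on $S^{n-N-1}$. Define
$$
\iota(y,\Theta)=\big(\alpha y,(1-\alpha^2\|y\|_2^2)^{1/2}\Theta\big)\in S^{n-1}
$$
if $\alpha\|y\|_2\le1$, and $\iota(y,\Theta)=(y/\|y\|_2,0)$ otherwise. Put $h(y)=\E_\Theta f(\iota(y,\Theta))$. By \eqref{eq:n},
\begin{equation}\label{eq:iota}
\E\big\|\iota(X,\Theta)-(X/\|X\|_2,0)\big\|_2\le\big(2\,\E\big|1-\alpha\|X\|_2\big|\big)^{1/2}\le C\delta .
\end{equation}
The angle between $X$ and $X_\theta$ differs from $\theta$ by at most $C/\sqrt N$ in $L_1$. Since $\eta\le\delta$, \eqref{eq:h1} follows from \eqref{eq:pair}, \eqref{eq:iota} and Jensen's inequality.

By \eqref{eq:n} again, $\alpha\|G\|\le1$ with probability at least $1-\delta$. On that event let $O:\R^d\to\R^{n-N}$ be an independent uniformly distributed isometry, and set
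$$
U=\big(\alpha G,\;O(\Id-\alpha^2G^TG)^{1/2}\big),\qquad q=\iota(Q,\Theta).
$$
Then $U$ is an isometry and, given $G$, each $Ut$ is distributed as $\iota(Gt,\Theta)$. Hence $[h(Gt),h(Q)]=\E_{O,\Theta}[f(Ut),f(q)]$. By Definition \ref{def:obl},
$$
\E_f\sup_{t\in T}|[f(Ut),f(q)]|\le3\delta+\|U^Tq\|_2 .
$$
Finally, \eqref{eq:iota} gives $\E_q\|U^Tq\|_2\le C\delta+\sqrt{d/N}\le C\delta$, which proves \eqref{eq:h2}.
\end{proof}

Since $|u-v|\le1-uv$ for $u,v\in[-1,1]$, \eqref{eq:h1} also implies that
\begin{equation}\label{eq:h3}
\tfrac1m\E\|h(X)-h(X_\theta)\|_1\le C(\theta+\delta).
\end{equation}

The next lemma says that a gaussian image of a set of large width meets every target that is not too small. It is a variant of Neeman's multidimensional noise stability theorem \cite{Ne1} (see also \cite{IM}). That theorem assumes nonnegative correlations, so we give the adaptation in Appendix \ref{app:hit}.

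\begin{Lemma}\label{lem:hit}
For suitable absolute constants $c_0$ and $C$, let $(e_v)_{v\in\mathcal V}$ be a finite family of unit vectors with $\ell_*(\{e_v\})\ge\sqrt k$, where $k\ge C$. Let $G$ be a standard gaussian matrix with $N$ rows. There is a probability measure $\nu$ on $\mathcal V$ such that every measurable $\A\subset\mathcal V\times\R^N$ with $(\nu\otimes\Gamma)(\A)\ge e^{-c_0k}$ satisfies
$$
\PP\big((v,Ge_v)\notin\A\text{ for all }v\in\mathcal V\big)\le e^{-c_0k}.
$$
\end{Lemma}

Call $\sigma_1,\dots,\sigma_L$ a \emph{scale sequence} if $\sigma_1\in(0,1/2]\cup\{1\}$, $\sigma_{j+1}\le\sigma_j/2$ for $1\le j<L$, and $\sigma_L\ge\delta$. Put $\sigma_0=1$, $\sigma_{L+1}=0$ and
$$
a_j=(\sigma_j^2-\sigma_{j+1}^2)^{1/2},\qquad 0\le j\le L .
$$
Then $a=(a_j)$ is a unit vector, $a_j\ge\frac{\sqrt3}2\sigma_j$ for $j\ge1$, and $L\le1+\log_2(1/\delta)$.

\begin{Definition}\label{def:tree}
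A \emph{$(\sigma,k)$-tree in $T$} is a finite rooted tree with generations $0,\dots,L$. Each node $v$ carries a unit vector $e_v$ in a Euclidean space containing $\R^d$, and:
\begin{description}
\item{$(1)$} The vectors along each branch are orthonormal.
\item{$(2)$} For each branch $u_0,\dots,u_L$ there is a point $\sum_j a'_je_{u_j}\in T$ with $\|a'-a\|_2\le\delta$.
\item{$(3)$} For $1\le j\le L$, generation $j-1$ has at most $e^{c_0k_j/2}$ nodes, and the children $v$ of each of them satisfy $\ell_*(\{e_v\})\ge\sqrt{k_j}$.
\end{description}
\end{Definition}

\begin{Theorem}\label{thm:tree}
For a suitable absolute constant $C_1$, suppose that $T$ contains a $(\sigma,k)$-tree with $\sigma_L\ge C_1\delta$ and $k_j\ge C_1\log(1/\delta)$ for all $j$. Then
$$
\sum_{j=1}^L\sqrt{\sigma_jk_j}\le C\delta\sqrt m .
$$
\end{Theorem}

The proof rests on the following coupling, which is constructed in Section \ref{sec:coupling}.

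\begin{Lemma}\label{lem:coupling}
For suitable absolute constants $c$ and $C$, consider a scale sequence with $\sigma_L\ge C\delta$, and numbers $\beta_1,\dots,\beta_L\ge0$ with $\sum_j\beta_j\le c$. There are random vectors $Q,\xi_0,\dots,\xi_L$ such that, conditionally on $h$:
\begin{description}
\item{$(a)$} $\xi_0,\dots,\xi_L$ are independent with law $\Gamma$, and so are $\xi_0$ and $Q$.
\item{$(b)$} For $j\ge1$, the law of $\xi_j$ given $(Q,\xi_0,\dots,\xi_{j-1})$ has a density $\psi_j$ with respect to $\Gamma$, and $\E\int\psi_j^2\,d\Gamma\le\exp(C\beta_j^2\sigma_jm)$.
\end{description}
Moreover, averaging over $h$ as well,
\begin{equation}\label{eq:gain}
\E\Big[h\Big(\sum_{j=0}^La_j\xi_j\Big),h(Q)\Big]\ge c\sum_{j=1}^L\beta_j\sigma_j-C\delta .
\end{equation}
\end{Lemma}

\noindent{\bf Proof of Theorem \ref{thm:tree}.} Set
$$
\beta_j=\min\Big\{c_1\sqrt{\frac{k_j}{\sigma_jm}},\ \frac{K_0\delta}{\sigma_j}\Big\}.
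$$
Here $c_1$ is small enough that the bound in $(b)$ is at most $e^{c_0k_j/2}$, and the absolute constant $K_0$ is chosen below. We have $\sum_j\beta_j\le2K_0/C_1$, so Lemma \ref{lem:coupling} applies once $C_1$ is large in terms of $K_0$.

For each internal node $u$ let $\nu_u$ be the measure on its children given by Lemma \ref{lem:hit}. Draw a branch $u_0,\dots,u_L$ with these transition probabilities, independently of $(h,Q,\xi)$. Let $a'$ be its coefficient vector from $(2)$, which is a unit vector, and put $F=[h(\sum_ja_j'\xi_j),h(Q)]$. By \eqref{eq:h3} and \eqref{eq:gain},
\begin{equation}\label{eq:F}
\E F\ge c\sum_j\beta_j\sigma_j-C\delta .
\end{equation}

Fix $h$ and $z\in[0,1]$, and let $\pi$ be the conditional law of these variables. A \emph{$j$-history} is a tuple $(Q,u_0,\xi_0,\dots,u_j,\xi_j)$. Let $\A_L$ be the set of $L$-histories with $F>z$. Going backwards, let $\A_{j-1}$ consist of the $(j-1)$-histories whose extensions $(u_j,\xi_j)$ into $\A_j$ have $\nu_{u_{j-1}}\otimes\Gamma$-measure at least $e^{-c_0k_j}$. By the Cauchy--Schwarz inequality and $(b)$,
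$$
\pi(\A_j\setminus\A_{j-1})\le e^{-c_0k_j/2}\Big(\E\int\psi_j^2\,d\Gamma\Big)^{1/2}\le e^{-c_0k_j/4}.
$$
Hence $\pi(\A_0)\ge\pi(F>z)-\sum_je^{-c_0k_j/4}$.

Now let $G$ and $Q$ be independent, with $G$ extended to the space that contains the tree. Assign to each node the history given by its ancestors and $\xi_l=Ge_{u_l}$. By $(a)$, the history of the root lies in $\A_0$ with probability $\pi(\A_0)$. By $(1)$, the vectors $Ge_v$ of the children of a node are jointly independent of its history. We can therefore apply Lemma \ref{lem:hit} at every internal node. By $(3)$, outside an event of probability at most $\sum_je^{-c_0k_j/2}$, every node with history in $\A_{j-1}$ has a child with history in $\A_j$. Following such children from the root to a leaf gives
$$
\PP_{G,Q}\Big(\sup_{t\in T}[h(Gt),h(Q)]>z\Big)\ge\pi(F>z)-2\sum_je^{-c_0k_j/4}\ge\pi(F>z)-\delta .
$$

Integrate over $z$ and $h$. By \eqref{eq:h2} and \eqref{eq:F}, $\sum_j\beta_j\sigma_j\le C\delta$, with $C$ independent of $K_0$. Choose $K_0>C$. Then the minimum defining each $\beta_j$ is attained by its first term, and the claim follows. \qed

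\section{Proof of Lemma \ref{lem:coupling}}\label{sec:coupling}

In this section $\E$ denotes expectation with $h$ fixed. The symbol $\EE$ includes the average over $h$ and over a uniformly chosen coordinate $i\in\{1,\dots,m\}$; the index $i$ is usually suppressed. Let $K$ be a large absolute constant, to be fixed at the end, and assume that $\delta\le K^{-3}$. The constants $C$ do not depend on $K$.

Let $\varphi$ and $\Phi$ be the standard gaussian density and distribution function, and set $I=\varphi\circ\Phi^{-1}$. We use two facts about functions $p:\R^N\to[0,1]$. First, $p_s(x)=\E p(x+sW)$ satisfies
\begin{equation}\label{eq:BL}
\|\nabla p_s\|_2\le I(p_s)/s,
\end{equation}
because among $[0,1]$-valued functions with a given mean, the indicator of a half-space has the largest correlation with a linear functional. Second, for Lipschitz $p$, Bobkov's inequality \cite{Bob} implies that
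\begin{equation}\label{eq:Bobkov}
I(\E p(W))\le\E I(p(W))+\E\|\nabla p(W)\|_2 .
\end{equation}

\subsection{Removing excess boundary}

A half-space through the origin has gaussian surface area $\varphi(0)$. We first modify $h$ so that, on average, its coordinates have hardly more. The method of smoothing and then sharpening comes from work on testing surface area \cite{KNOW,Ne2}.

\begin{Lemma}\label{lem:clean}
There is a Lipschitz map $g:\R^N\to[0,1]^m$, determined by $h$, such that
\begin{equation}\label{eq:clean}
\EE|2g(X)-1-h(X)|+\EE I(g(X))\le CK\delta,\qquad \EE\|\nabla g(X)\|_2\le\varphi(0)+C/K .
\end{equation}
Moreover, $\EE I(\E g(X))\ge\varphi(0)-C/K$ and $\EE\|\E\nabla g(X)\|_2^2\ge1/13$.
\end{Lemma}

\begin{proof}
Let $\theta=K\delta$ and $p(x)=\frac12+\frac12\E h(x\cos\theta+W\sin\theta)$. Since $\arccos(\cos^2\theta)\le\sqrt2\theta$, \eqref{eq:h1} gives
\begin{equation}\label{eq:pp}
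\EE p(X)(1-p(X))\le\frac{\sqrt2\,\theta}{2\pi}+C\delta .
\end{equation}
Set $g=\chi(p)$ in each coordinate, where
$$
\chi(u)=\sqrt\pi\int_0^u\frac{s(1-s)}{I(s)}\,ds .
$$
As $\int_\R\Phi(1-\Phi)=1/\sqrt\pi$, we have $\chi(1)=1$ and $\chi(1-u)=1-\chi(u)$. By \eqref{eq:BL}, $\|\nabla p\|_2\le I(p)\cot\theta\le I(p)/\theta$. Thus $\|\nabla g\|_2\le\sqrt\pi\,p(1-p)/\theta$, and \eqref{eq:pp} gives the second inequality in \eqref{eq:clean}.

For $u\le1/2$ we have $I(u)\sim u\sqrt{\log(1/u)}$ and $\chi(u)\sim u/\sqrt{\log(1/u)}$, up to absolute constants. Hence $I(\chi(u))+|\chi(u)-u|\le Cu(1-u)$ on $[0,1]$. Together with \eqref{eq:pp} and \eqref{eq:h3}, this proves the first inequality.

In particular, $\tilde h=2g-1$ satisfies \eqref{eq:h1} with $CK\delta$ on the right. Its Hermite expansion gives $\EE\tilde h(X)\tilde h(X_\theta)=\sum_{l\ge0}\omega_l\cos^l\theta$ for all $\theta$, where $\omega_l\ge0$, $\sum_l\omega_l\le1$,
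$$
\omega_0=\EE(2\E g-1)^2\qquad\text{and}\qquad\omega_1=4\,\EE\|\E\nabla g\|_2^2 .
$$
The angle $\pi/2$ shows that $\omega_0\le CK\delta\le C/K^2$. This yields the bound on $\EE I(\E g)$, since $I(u)\ge\varphi(0)(1-|2u-1|)$. The angle $\pi/3$ shows that $\frac13-CK\delta\le\omega_0+\frac12\omega_1+\frac14(1-\omega_1)$, so $\omega_1\ge\frac13-C/K^2$.
\end{proof}

\subsection{The isoperimetric deficit along a Brownian path}

Let $(B_\tau)_{0\le\tau\le1}$ be a Brownian motion in $\R^N$, independent of $h$, with filtration $\F_\tau$. Write $\sigma(\tau)=\sqrt{1-\tau}$. For one coordinate $g$ and $\tau<1$ define
$$
M_\tau=\E[g(B_1)|\F_\tau],\qquad \nabla_\tau=\E[\nabla g(B_1)|\F_\tau],\qquad Y_\tau=\Phi^{-1}(M_\tau),\qquad Z_\tau=\frac{\varphi(Y_\tau)}{\sigma(\tau)},
$$
and $b_\tau=\nabla_\tau/\varphi(Y_\tau)$. These processes are familiar from stochastic proofs of gaussian isoperimetry and noise stability \cite{BaM,El}. If $g\equiv0$ or $g\equiv1$, we read every expression containing $Z$, $\nabla$ or the weight $V$ below as zero.

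We have $dM=\inr{\nabla,dB}$. By \eqref{eq:BL}, $\|b\|_2\le1/\sigma$, that is, $\|\nabla\|_2\le Z$. It\^o's formula gives
\begin{equation}\label{eq:ito}
dY=\inr{b,dB}+\tfrac12Y\|b\|_2^2\,d\tau,\qquad dZ=-ZY\inr{b,dB}+\tfrac12Z\,dD,
\end{equation}
where $D_\tau=\int_0^\tau(\sigma^{-2}-\|b\|_2^2)$ is nondecreasing. Define the weight $V=Ze^{-3D/2}\le Z$, so that
\begin{equation}\label{eq:V}
dV=-VY\inr{b,dB}-V\,dD .
\end{equation}
The stochastic integrals that involve $Z$ or $V$ have bounded integrands on $[0,\tau]$ for $\tau<1$, so they are martingales.

\begin{Lemma}\label{lem:weight}
For every $\tau<1$, $\E V_\tau\le1/2$ and $\E V_\tau Y_\tau^2\le1/2$. If $\sigma(\tau)\ge K^2\delta$, then $\EE(Z_\tau-V_\tau)\le C/K$.
\end{Lemma}

\begin{proof}
By \eqref{eq:V}, $\E V_\tau\le Z_0\le\varphi(0)$. By \eqref{eq:ito} and \eqref{eq:V}, the drift of $VY^2$ is
$$
V\Big((Y^2+1)\|b\|_2^2-Y^2(\sigma^{-2}-\|b\|_2^2)-2Y^2\|b\|_2^2\Big)=V\big(\|b\|_2^2-Y^2\sigma^{-2}\big).
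$$
Hence $u(\tau)=\E V_\tau Y_\tau^2$ satisfies $u'\le(Z_0-u)/\sigma^2$, and therefore $u\le\varphi(Y_0)\max\{1,Y_0^2\}\le1/2$.

Next, $Ze^{-D/2}$ is a martingale and $1-e^{-3D/2}\le3(1-e^{-D/2})$. Thus $\E(Z_\tau-V_\tau)\le3(\E Z_\tau-Z_0)$. Applying \eqref{eq:Bobkov} conditionally on $\F_\tau$ gives
$$
\E Z_\tau\le\E\|\nabla g(B_1)\|_2+\E I(g(B_1))/\sigma(\tau).
$$
Since $Z_0=I(\E g)$, the claim follows from Lemma \ref{lem:clean}.
\end{proof}

\subsection{The coupling}

Let $\tau_j=1-\sigma_j^2$ and $\xi_j=(B_{\tau_{j+1}}-B_{\tau_j})/a_j$. If $a_0=0$, let $\xi_0$ be an independent gaussian vector. We assume that $\bar\beta=\sum_j\beta_j\le1/2$ and that $\sigma_L/\delta$ is sufficiently large in terms of $K$.

For $1\le j\le L$, call a coordinate \emph{undecided} at time $\tau_j$ if $|Y_{\tau_j}|\le\sqrt K$. Put $c_K=\Phi(-\sqrt K)/2$ and $r_j=\lceil\sigma_jm/c_K\rceil$. By Lemma \ref{lem:conf}, $r_j\le2\sigma_jm/c_K$. Let $\mathcal I_j$ consist of the first $r_j$ undecided coordinates, or of all of them if there are fewer. Let $\Pi_j$ be the orthogonal projection onto the span of the vectors $\nabla_{\tau_j}$ of the coordinates in $\mathcal I_j$. It depends only on $h$ and $B_{\tau_j}$. We claim that
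\begin{equation}\label{eq:outside}
\EE Z_{\tau_j}\mathbf 1_{\{i\notin\mathcal I_j\}}\le C/K .
\end{equation}

By Lemma \ref{lem:weight}, the coordinates with $|Y_{\tau_j}|>\sqrt K$ contribute at most $C/K$. To treat the others, let $B_1'$ be a copy of $B_1$ that is conditionally independent of it given $\F_{\tau_j}$. Then
$$
\frac4m\sum_{i=1}^mM_{i,\tau_j}(1-M_{i,\tau_j})=1-\E\big([\tilde h(B_1),\tilde h(B_1')]\,\big|\,\F_{\tau_j}\big)\le\sigma_j+\Delta_j,
$$
where $\Delta_j\ge0$ and $\EE\Delta_j\le CK\delta$. Here we used \eqref{eq:h1} for $\tilde h$ and the inequality $\frac2\pi\arccos\tau_j\le\sigma_j$. An undecided coordinate has $M(1-M)\ge c_K$, so at most $m\Delta_j/c_K$ undecided coordinates lie outside $\mathcal I_j$. Each has $Z_{\tau_j}\le1/\sigma_j$. Their contribution is at most $CK\delta/(c_K\sigma_j)\le1/K$, which proves \eqref{eq:outside}.

Set $\Lambda_\tau=(\beta_j/a_j)\Pi_j$ for $\tau\in[\tau_j,\tau_{j+1})$, $j\ge1$, and $\Lambda_\tau=0$ for $\tau<\tau_1$. With an independent $W$, define
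$$
\mu_\tau=\int_0^\tau\Lambda\,dB,\qquad\Sigma_\tau=\Id-\int_0^\tau\Lambda_s^2\,ds\succeq\tfrac34\Id,\qquad Q=\mu_1+\Sigma_1^{1/2}W .
$$
For each $x\in\R^N$, the process $\exp(\mathrm i\inr{x,\mu_\tau}-\frac12\inr{\Sigma_\tau x,x})$ is a bounded martingale. Therefore, given $\F_\tau$, the vector $Q$ is gaussian with mean $\mu_\tau$ and covariance $\Sigma_\tau$. Taking $\tau=\tau_1$ proves $(a)$.

Taking $\tau=\tau_{j+1}$ shows that, given $\xi_0,\dots,\xi_{j-1}$, the pair $(\xi_j,Q)$ is jointly gaussian. Its cross-covariance is $\beta_j\Pi_j$ and the covariance of $Q$ is $\Sigma_{\tau_j}$. It has at most $r_j$ nonzero canonical correlations $\lambda$, and each satisfies $\lambda^2\le\frac43\beta_j^2\le\frac13$. The density of such a pair with respect to the product of its marginals has second moment $\prod(1-\lambda^2)^{-1}\le\exp(2\beta_j^2r_j)$ under that product. This proves $(b)$.

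It remains to prove \eqref{eq:gain}. For one coordinate let $\Psi(\mu,\Sigma)=\E g(\mu+\Sigma^{1/2}W)$. Let $M'_\tau$, $\nabla'_\tau$ and $\mathsf H_\tau$ be the value, gradient and Hessian of $\Psi(\cdot,\Sigma_\tau)$ at $\mu_\tau$. Then $M'_\tau=\E[g(Q)|\F_\tau]$, and
$$
dM'=\inr{\nabla',\Lambda\,dB},\qquad d\nabla'=\mathsf H\Lambda\,dB,\qquad M_0'=M_0,\qquad\nabla_0'=\nabla_0 .
$$
A $[0,1]$-valued function has variance at most $1/4$, and $\Sigma_\tau\succeq\frac34\Id$. Bessel's inequality for the Hermite polynomials of degrees one and two thus gives $\|\nabla'\|_2\le1$ and $\|\mathsf H\|_{HS}\le1$. By the It\^o isometry,
\begin{equation}\label{eq:cov}
\E\tilde h(B_1)\tilde h(Q)=(2M_0-1)^2+4\sum_{j=1}^L\frac{\beta_j}{a_j}\int_{\tau_j}^{\tau_{j+1}}\E\inr{\nabla_\tau,\Pi_j\nabla'_\tau}\,d\tau .
\end{equation}

Write $\nabla'_\tau=\nabla_0+R_\tau$, so that $\|R_\tau\|_2\le2$, and let $\tau\in[\tau_j,\tau_{j+1})$. The process $\nabla_\tau$ is a martingale, and $\Pi_j\nabla_{\tau_j}=\nabla_{\tau_j}$ when $i\in\mathcal I_j$. By \eqref{eq:outside} and Lemma \ref{lem:clean},
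\begin{equation}\label{eq:linear}
\EE\inr{\nabla_\tau,\Pi_j\nabla_0}=\EE\|\nabla_0\|_2^2-\EE\inr{(\Id-\Pi_j)\nabla_{\tau_j},\nabla_0}\ge\frac1{13}-\frac CK .
\end{equation}

The term $R_\tau$ carries the interaction between the scales, and we control it using the weight $V$. By \eqref{eq:V}, the drift of $V\|R\|_2^2$ is at most
$$
V\|\mathsf H\Lambda\|_{HS}^2-2VY\inr{R,\mathsf H\Lambda b}\le V\|\Lambda\|^2+4V|Y|\,\|\Lambda\|/\sigma .
$$
By Lemma \ref{lem:weight}, $\E V\le1/2$ and $\E V|Y|\le1/2$. Also, $\|\Lambda\|\le\beta_l/a_l$ on $[\tau_l,\tau_{l+1})$, and $\int_{\tau_l}^{\tau_{l+1}}d\tau/\sigma(\tau)\le2\sigma_l$. It follows that $\E V_\tau\|R_\tau\|_2^2\le C\bar\beta$ for every $\tau<1$. Hence, if $\sigma(\tau)\ge K^2\delta$,
\begin{equation}\label{eq:nonlinear}
\EE|\inr{\nabla_\tau,\Pi_jR_\tau}|\le2\,\EE(Z_\tau-V_\tau)+\EE V_\tau\|R_\tau\|_2\le\frac CK+C\sqrt{\bar\beta}.
\end{equation}

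Now fix $K$ large and require $\bar\beta$ to be small. By \eqref{eq:linear} and \eqref{eq:nonlinear}, $\EE\inr{\nabla_\tau,\Pi_j\nabla'_\tau}\ge1/20$ outside a time interval of length $K^4\delta^2$. On that interval it is at least $-\EE\|\nabla g(X)\|_2\ge-1$. Since $\sigma_L/\delta$ is large, \eqref{eq:cov} gives
$$
\EE\tilde h(B_1)\tilde h(Q)\ge4\sum_{j=1}^L\frac{\beta_j}{a_j}\Big(\frac{a_j^2}{20}-2K^4\delta^2\Big)\ge c\sum_{j=1}^L\beta_j\sigma_j .
$$
Given $h$, both $B_1=\sum_ja_j\xi_j$ and $Q$ have law $\Gamma$. By \eqref{eq:clean}, replacing $\tilde h$ by $h$ changes the left side by at most $CK\delta$. This proves \eqref{eq:gain}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:trees}

In view of Lemma \ref{lem:conf}, we must bound both terms in \eqref{eq:C} by $C\delta\sqrt m$ for $\eps\ge C_1\delta$. We do so by constructing trees and applying Theorem \ref{thm:tree}.

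\subsection{Growing a tree}

Fix a scale sequence. A \emph{$j$-frame} consists of a nonempty set $E\subset T$ and orthonormal vectors $e_0,\dots,e_{j-1}$ with
$$
|\inr{t,e_l}-a_l|\le\delta^4\qquad\text{for all }t\in E\text{ and }l<j .
$$
For $t\in E$ let $y(t)$ be the component of $t$ orthogonal to $e_0,\dots,e_{j-1}$, and let $\hat y(t)=y(t)/\|y(t)\|_2$. For $j\le L$,
\begin{equation}\label{eq:y}
\big|\|y(t)\|_2^2-\sigma_j^2\big|\le2j\delta^4\le\delta^3 .
\end{equation}
A \emph{new direction} is a unit vector orthogonal to $\R^d$ and to all vectors used so far.

\begin{Lemma}\label{lem:frame}
Consider a $j$-frame with $j<L$ and $\sigma_{j+1}\le\sigma_j/2$, a point $s\in E$, and a new direction $z$. The set $E\cap B(s,\sigma_{j+1}/2)$ can be split into at most $\delta^{-5}$ classes, each of which becomes a $(j+1)$-frame after adding a vector
$$
e_j=\kappa\hat y(s)+(1-\kappa^2)^{1/2}z,\qquad\kappa\in[1/2,1].
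$$
\end{Lemma}

\begin{proof}
For $t$ in this set let $\lambda(t)=\inr{t,\hat y(s)}$. By \eqref{eq:y}, $0<\lambda(t)\le1.1\sigma_j$. The point $s$ lies in the span of $e_0,\dots,e_{j-1},\hat y(s)$, so
$$
\lambda(t)^2\ge\|y(t)\|_2^2-\|t-s\|_2^2\ge\sigma_j^2-\delta^3-\sigma_{j+1}^2/4\ge a_j^2 .
$$
Group the points according to the interval of length $\delta^4$ that contains $\lambda(t)$. For each class take $\kappa=a_j/\min_t\lambda(t)$.
\end{proof}

We grow a tree as follows. The root is a $1$-frame. If $\sigma_1=1$, it is any subset of $T$ with a new direction $e_0$. Otherwise it comes from Lemma \ref{lem:frame} with $j=0$. A node of generation $j-1$ is a $j$-frame, and we specify its children by choosing points $s_v$ in its set $E$. If $j<L$, the child $v$ is one of the frames given by Lemma \ref{lem:frame} with $s=s_v$, and it carries the added vector. If $j=L$, the child is a leaf with the vector $e_v=\hat y(s_v)$.

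Property $(1)$ of Definition \ref{def:tree} is clear. By \eqref{eq:y}, property $(2)$ holds with the point $s_v$ of the leaf. Moreover, the children of a node of generation $j-1$ satisfy
\begin{equation}\label{eq:children}
\ell_*(\{e_v\})\ge\frac12\ell_*(\{\hat y(s_v)\})\ge\frac{w(\{y(s_v)\})}{4\sigma_j}\ge\frac{w(\{s_v\})}{4\sigma_j}-1 .
\end{equation}
In the first step we projected out the new directions, and in the last we used $w(\{s_v-y(s_v)\})\le j\delta^4$.

\subsection{The local width}

Consider a $1$-frame with $L=1$ and $\sigma_1\ge C_1\delta$, and take all the points of its set $E$ as leaves. Let $k_1=\ell_*^2(\{e_v\})$. If $k_1\ge C_1\log(1/\delta)$, Theorem \ref{thm:tree} gives $\sigma_1k_1\le C\delta^2m$. Otherwise the same bound follows from Lemma \ref{lem:conf}. By \eqref{eq:children},
$$
w(E)\le C\delta\sqrt{\sigma_1m}.
$$
With $\sigma_1=1$ and $E=T$ we obtain
\begin{equation}\label{eq:global}
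w(T)\le C\delta\sqrt m .
\end{equation}

Now let $C_1\delta\le\eps\le1/4$, $t\in T$ and $\sigma_1=2\eps$. Lemma \ref{lem:frame} splits $T\cap B(t,\eps)$ into at most $\delta^{-5}$ sets $E$ as above. By concentration and Lemma \ref{lem:conf},
$$
\ell_*\big((T-t)\cap\eps B_2^d\big)\le2w(T\cap B(t,\eps))\le C\delta\sqrt{\eps m}+C\eps\sqrt{\log(1/\delta)}\le C\delta\sqrt{\eps m}.
$$
For $\eps>1/4$ the same bound follows from \eqref{eq:global}. This settles the second term in \eqref{eq:C}.

\subsection{The chaining term}

Let $S\subset T$ be $\eps$-separated, where $C_1\delta\le\eps\le2$. By \eqref{eq:global} and Sudakov's inequality, $\log|S|\le Cm$. We use the comparison of $\gamma_2$ with Fernique's functional \cite[Chapter 3]{Tal}: for every finite metric space,
$$
\gamma_2(S,\varrho)\le C\sup_\mu\int_S\int_0^\infty\sqrt{\log\frac1{\mu(B_\varrho(t,u))}}\,du\,d\mu(t),
$$
where $\mu$ ranges over the probability measures on $S$. Let $\eps_j=2\cdot400^{-j}$ and let $J$ be the first index with $\eps_J<\eps$. Fix $\mu$ and put $\lambda_j(t)=-\log\mu(B(t,\eps_j))$. It suffices to prove that
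\begin{equation}\label{eq:goal}
\int\sum_{j=0}^J\sqrt{\eps_j\lambda_j(t)}\,d\mu(t)\le C\delta\sqrt m .
\end{equation}

We first reduce to points with a common profile. The points with $\mu(\{t\})\le|S|^{-2}$ contribute at most $C\sum\mu(\{t\})^{1/2}\le C$ to \eqref{eq:goal}, the sum being over these points. We discard them. The remaining points have $\lambda_j(t)\le Cm$ for all $j$.

Let $H_*=K_1\delta^2m$, where $K_1$ is a large absolute constant. By Lemma \ref{lem:conf}, $H_*\ge cK_1\log(1/\delta)$. Let $H_j(t)$ be the smallest number of the form $2^iH_*$, $i\ge0$, that is at least $\lambda_j(t)$. The profile $(H_j(t))_{j\le J}$ is nondecreasing, and both its length and the number of possible values are at most $C\log(1/\delta)$. There are thus at most $\delta^{-C}$ profiles. Those of measure below $e^{-H_*}$ have total measure at most $\delta$, and they contribute at most $C\delta\sqrt m$ to \eqref{eq:goal}.

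It remains to consider a set $S'$ with $\mu(S')\ge e^{-H_*}$ and a common profile $(H_j)$, and to show that
\begin{equation}\label{eq:profile}
\sum_{j=0}^J\sqrt{\eps_jH_j}\le C\delta\sqrt m .
\end{equation}

Call $j\ge1$ a \emph{jump} if $H_j\ge100H_{j-1}$. At any other $j\ge1$ we have $\sqrt{\eps_jH_j}\le\frac12\sqrt{\eps_{j-1}H_{j-1}}$. Since $H_0=H_*$, it is enough to bound the sum over the jumps. Fix a large absolute integer $P$ and split the ordered list of jumps into $P$ sublists, each containing every $P$-th jump. It is enough to treat one sublist $j_1<\dots<j_L$. Put
$$
\bar\eps_l=\eps_{j_l-1},\qquad\bar H_l=H_{j_l-1},\qquad\sigma_l=\min\{1,4\bar\eps_l\}.
$$
Then $(\sigma_l)$ is a scale sequence with $\sigma_L\ge C_1\delta$, and
\begin{equation}\label{eq:growth}
\bar H_{l+1}\ge H_{j_l}\ge100\bar H_l,\qquad H_{j_{l+1}}\ge100^PH_{j_l}.
\end{equation}

For $E\subset S'$, call a point $s\in E$ \emph{$l$-heavy} if $\mu(E\cap B(s,2\bar\eps_l))\ge\frac12e^{-\bar H_l}\mu(E)$. The $l$-heavy points carry at least half of the measure of $E$. Indeed, among the other points take a maximal family with mutual distances larger than $2\bar\eps_l$. The balls of radius $\bar\eps_l$ around them are disjoint and have measure at least $e^{-\bar H_l}$, so there are at most $e^{\bar H_l}$ of them. The balls of twice that radius cover all the points that are not $l$-heavy.

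We now grow a tree in which the set $E$ of every node of generation $l-1$ satisfies
\begin{equation}\label{eq:mass}
E\subset S',\qquad\mu(E)\ge e^{-3\bar H_l}.
\end{equation}
If $\sigma_1=1$, use $S'$ at the root. Otherwise apply Lemma \ref{lem:frame} to $S'$ at a $1$-heavy point and keep the class of largest measure. Since $\frac12\delta^5\ge e^{-H_*}$, \eqref{eq:mass} holds at the root.

Consider a node of generation $l-1$. As $H_{j_l}>H_*$, every ball of radius $\eps_{j_l}$ centred in $S'$ has measure at most $e^{-H_{j_l}/2}$. By \eqref{eq:growth} and \eqref{eq:mass}, any subset of $E$ with at least half of its measure contains $\lceil e^{H_{j_l}/4}\rceil$ points $s_v$ that are $\eps_{j_l}$-separated. If $l=L$, these points are the leaves. If $l<L$, choose them among the $(l+1)$-heavy points, and for each one keep the class of largest measure from Lemma \ref{lem:frame}. That class has measure at least
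$$
\tfrac12\delta^5e^{-\bar H_{l+1}-3\bar H_l}\ge e^{-3\bar H_{l+1}},
$$
so \eqref{eq:mass} is preserved.

Since $\eps_{j_l}\le\sigma_l\le1600\,\eps_{j_l}$, Sudakov's inequality and \eqref{eq:children} give $\ell_*^2(\{e_v\})\ge k_l:=c_2H_{j_l}$, where $c_2$ does not depend on $P$ or $K_1$. For $l\ge2$, generation $l-1$ has at most $\exp(H_{j_{l-1}})\le\exp(100^{-P}H_{j_l})$ nodes. For $P$ large this is at most $e^{c_0k_l/2}$, and for $K_1$ large we have $k_l\ge C_1\log(1/\delta)$. Theorem \ref{thm:tree} now yields
$$
\sum_{l=1}^L\sqrt{\eps_{j_l}H_{j_l}}\le C\sum_{l=1}^L\sqrt{\sigma_lk_l}\le C\delta\sqrt m .
$$
This proves \eqref{eq:profile} and completes the proof of Theorem \ref{thm:lower}. \qed

\appendix

\section{Proof of Lemma \ref{lem:hit}}\label{app:hit}

Let $\nu$ be the law of an index that maximizes $|\inr{W,e_v}|$. Let $\A_v\subset\R^N$ be the sections of $\A$. Put $p=\frac12e^{-c_0k}$ and $\mathcal V'=\{v:\Gamma(\A_v)\ge p\}$, so that $\nu(\mathcal V')\ge p$. The maxima of $|\inr{W,e_v}|$ over $\mathcal V$ and over $\mathcal V'$ agree with probability at least $p$. By concentration, if $c_0$ is small and $k$ is large,
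$$
\ell_*(\{e_v:v\in\mathcal V'\})\ge\sqrt k-2\sqrt{2\log(3/p)}\ge\sqrt k/2 .
$$
We may assume that $\Gamma(\A_v)<1$ for all $v$. After removing repetitions, we may also assume that $e_u\ne\pm e_v$ for distinct $u,v\in\mathcal V'$.

For $u,v\in\mathcal V'$ put $\rho_{uv}=\inr{e_u,e_v}$ and $\Sigma_{uv}=\exp(-(1-\rho_{uv}^2)/2)\ge|\rho_{uv}|$. The matrix $\Sigma$ is a gaussian kernel evaluated at the distinct points $e_v\otimes e_v$, so it is positive definite. Let $\zeta$ be a centred gaussian vector with covariance $\Sigma$ and set $\mathcal J(y)=\PP(\zeta_v\le y_v\text{ for all }v)$.

Following the argument of \cite{Ne1}, note that $\partial_{uv}\mathcal J\ge0$ for $u\ne v$, and that $\sum_v\Sigma_{uv}\partial_v\mathcal J(y)=-\E\zeta_u\mathbf 1_{\{\zeta\le y\}}$. Differentiating in $y_u$ gives
\begin{equation}\label{eq:J}
\partial_{uu}\mathcal J+y_u\partial_u\mathcal J=-\sum_{v\ne u}\Sigma_{uv}\partial_{uv}\mathcal J .
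\end{equation}
Let $G_\tau$ be a matrix Brownian motion with $G_1=G$, and set $Y_v(\tau)=\Phi^{-1}(\PP(Ge_v\notin\A_v\,|\,G_\tau))$. As in \eqref{eq:ito}, $dY_v=\inr{b_v,dG_\tau e_v}+\frac12Y_v\|b_v\|_2^2\,d\tau$ for adapted vectors $b_v$. By \eqref{eq:J}, the drift of $\mathcal J(Y)$ is
$$
\frac12\sum_{u\ne v}\partial_{uv}\mathcal J(Y)\Big(\rho_{uv}\inr{b_u,b_v}-\Sigma_{uv}\frac{\|b_u\|_2^2+\|b_v\|_2^2}2\Big)\le0 .
$$
So $\mathcal J(Y)$ is a bounded supermartingale. Letting $\tau\to1$, we find that
\begin{equation}\label{eq:miss}
\PP(Ge_v\notin\A_v\text{ for all }v\in\mathcal V')\le\mathcal J(Y(0))\le\PP\Big(\max_v\zeta_v\le\sqrt{2\log(1/p)}\Big).
\end{equation}

It remains to bound $\mathsf m=\E\max_v\zeta_v$ from below. We have $\E(\zeta_u-\zeta_v)^2\ge\frac34(1-\rho_{uv}^2)$. By Sudakov's inequality, $\mathcal V'$ splits into at most $\exp(C\mathsf m^2)$ parts, each containing an index $u$ with $\rho_{uv}^2\ge1/2$ for all $v$ in that part. After changing signs, the inner products within a part are nonnegative, and there $\|e_u-e_v\|_2^2\le3\,\E(\zeta_u-\zeta_v)^2$. By the Sudakov--Fernique inequality, each part has $\ell_*\le C(\mathsf m+1)$. Concentration then gives $\sqrt k/2\le C(\mathsf m+1)$, and so $\mathsf m\ge c\sqrt k$. For $c_0$ small, the right side of \eqref{eq:miss} is at most
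$$
\PP\big(\max_v\zeta_v\le\mathsf m/2\big)\le e^{-\mathsf m^2/8}\le e^{-c_0k}.\eqno\qed
$$

\end{document}
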